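# Tight Bounds on the Adversarial Rademacher Complexity of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Rademacher complexity (ARC) controls the gap between robust training loss and robust test loss. For deep networks with bounded Frobenius norms, Xiao, Fan, Sun and Luo proved an upper bound that grows linearly in the width, and a lower bound that does not depend on the size of the network. This paper closes that gap up to logarithmic factors in the sample size $n$. For ReLU networks under Euclidean attacks, we prove a bound of order $n^{-1/4}$ that is free of the width, the depth and the input dimension. We also show that the exponent $1/4$ is optimal, already for two layers. Since the standard Rademacher complexity has order $n^{-1/2}$, robustness has a polynomial price. Both bounds extend to $\ell_p$ attacks with $2\le p\le\infty$, and a version of the upper bound holds for every Lipschitz activation. The upper bound compresses the network's response to the attack. The lower bound makes the attacker decode an error-correcting code stored in the weights.

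**Keywords:** Rademacher complexity, adversarial robustness, size-independent bounds, lower bounds

## 1. Introduction

A deep neural network (DNN) trained against small input perturbations often resists them on its training set and fails on new data (Madry et al., 2018). Learning theory approaches this gap through the Rademacher complexity of a class $\mathcal G$ on a sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$,
$$\mathcal R_{\mathcal S}(\mathcal G)=\frac1n\,\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_i\,g(x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs. Taking $\mathcal G$ to be the class of worst-case losses gives the adversarial Rademacher complexity (ARC) of Khim and Loh (2018) and Yin et al. (2019).

Consider depth-$l$ ReLU networks whose Frobenius norm bounds have product $M$, with inputs of norm at most $B$ and attacks of radius $\epsilon$. Without attacks, the complexity is $O(BM\sqrt{l/n})$ at every width (Golowich et al., 2018). With attacks, Xiao et al. (2022) proved that the worst-case ARC is $O\big((B+\epsilon)Mh\sqrt{l\ln l/n}\big)$, where $h$ bounds the widths and the input dimension. Their lower bound has order $(B+\epsilon)M/\sqrt n$. This leaves a question:

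> *Does the ARC of Frobenius-bounded networks admit a bound independent of their size, and at what rate?*

Earlier bounds for the true adversarial loss of DNNs are of two types.

**Type 1: Discretizing or Perturbing the Weights.** Xiao et al. (2022) cover each weight matrix. Xiao et al. (2024) obtain logarithmic dependence on the width under entrywise $\ell_1$ constraints, but on a Frobenius ball these norms bring back the factor $h$. The PAC-Bayesian margin bound of Xiao et al. (2023) has the factor $\sqrt h$.

**Type 2: Discretizing the Attack.** Mustafa et al. (2022) replace the perturbation set by a finite net. This costs a factor $\sqrt d$ in the input dimension $d$.

Neither type gives a bound for networks of unrestricted size, and neither shows that its extra factor is needed. Table 1 summarizes the rates.

| | Upper bound | Lower bound |
|---|---|---|
| Xiao et al. (2022) | $h\sqrt{l/n}$ | $1/\sqrt n$ |
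| Xiao et al. (2024), on the Frobenius class | $h\sqrt{l^3/n}$ | – |
| Xiao et al. (2023), a margin bound rather than ARC | $\sqrt{hl^3/n}$ | – |
| **This paper** | $\min\{\sqrt{h/n},\,n^{-1/4}\}$ | $\min\{\sqrt{h/n},\,n^{-1/4}\}$ |

*Table 1: Rates in units of $BM$, without logarithms, for ReLU networks and $\ell_2$ attacks. The input dimension and hidden widths equal $h$, and $\epsilon/B$ is a small constant.*

**Main Result.** For ReLU networks of any depth $l\ge2$, under $\ell_2$ attacks with $\epsilon\le cB$, the largest ARC over all widths, input dimensions and samples is
$$\widetilde\Theta\left(M\Big(\frac{B}{\sqrt n}+\frac{\sqrt{B\epsilon}}{n^{1/4}}\Big)\right).$$
Here $c>0$ is an absolute constant, and $\widetilde\Theta$ hides only powers of $\ln n$. Making the ARC at most $\gamma$ therefore takes about $(BM/\gamma)^2+(BM/\gamma)^2(\epsilon M/\gamma)^2$ samples. We also treat finite width and dimension. For two-layer networks we determine the joint dependence on $B$, $\epsilon$, the width, $d$ and $n$.

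## 2. Related Work

**Robust Generalization.** Yin et al. (2019) and Awasthi et al. (2020) bound the ARC of linear and shallow models. Their lower bounds depend on $d$ through the Euclidean radius of the attack. Ours holds at a fixed Euclidean radius. Cullina et al. (2018) and Montasser et al. (2019) separate robust from standard complexity using specially built classes. Attias et al. (2022) treat finite perturbation sets through the fat-shattering dimension.

**Rademacher Complexity.** We use the layer peeling of Neyshabur et al. (2015), in the exponential form of Golowich et al. (2018). The latter paper also removes the depth, at the slower rate $n^{-1/4}$, by replacing one layer with a rank-one matrix. Sellke (2024) refines the factor $\sqrt l$ using operator norms.

**Network Compression.** Sampling neurons goes back to Maurey (Pisier, 1981) and Barron (1993). The closest argument to our upper bound is that of Shamir (2026) for the standard setting. He samples each layer down to a width determined by the norms, then covers the small matrices and the rescaled activations. We use the same scheme. Our approximation must in addition be uniform over the attack, scale with $\epsilon$, and describe the image of the perturbation set. For the last point we use the classical approximation of zonoids by sampling (Bolker, 1969; Bourgain et al., 1989).

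**Locally Checkable Proofs.** Our lower bound is modeled on proofs of proximity (Ben-Sasson et al., 2006). It uses sparse parity checks (Gallager, 1962), nested across scales as in the relaxed locally correctable codes of Kumar and Mon (2024) and Cohen and Yankovitz (2024). We prove all the coding facts that we need.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$. Throughout, $n\ge2$ and $l\ge2$.

### 3.1 Function Class

We use the binary classification setting of Xiao et al. (2022):
$$\mathcal F=\{x\mapsto W_l\,\rho(W_{l-1}\cdots\rho(W_1x)\cdots):\ \|W_j\|_F\le M_j,\ j=1,\dots,l\}.$$
Here $W_j$ is $h_j\times h_{j-1}$, with $h_0=d$ and $h_l=1$. The activation $\rho$ acts coordinatewise, is $L_\rho$-Lipschitz, and vanishes at $0$. From now on $h=\max_{j\ge1}h_j$, which does not include $d$. Set
$$M=L_\rho^{l-1}\prod_{j=1}^lM_j,\qquad 
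\kappa=\begin{cases}\sqrt l&\text{if $\rho$ is positively homogeneous},\\ \sqrt{l\ln(l\ln(eh))}&\text{otherwise.}\end{cases}$$

### 3.2 Adversarial Rademacher Complexity

Samples satisfy $\|x_i\|_p\le B$ and $y_i\in\{\pm1\}$. The perturbation set is $K=\{\delta:\|\delta\|_p\le\epsilon\}$. The corresponding Euclidean radii are
$$\bar B=\max\{1,d^{\frac12-\frac1p}\}B,\qquad\bar\epsilon=\max\{1,d^{\frac12-\frac1p}\}\epsilon,\qquad R=\bar B+\bar\epsilon .$$
Define
$$\tilde f(x,y)=\min_{\delta\in K}yf(x+\delta),\qquad\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}.$$
For a loss $\phi(yf(x))$ with $\phi$ nonincreasing and $L_\phi$-Lipschitz, the adversarial loss class is $\tilde{\mathcal H}=\phi\circ\tilde{\mathcal F}$. Contraction gives $\mathcal R_{\mathcal S}(\tilde{\mathcal H})\le L_\phi\mathcal R_{\mathcal S}(\tilde{\mathcal F})$, with equality for $\phi(t)=-L_\phi t$. We therefore state our results for $\tilde{\mathcal F}$.

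Let $\|g\|_{\mathcal S}^2=\frac1n\sum_ig(x_i,y_i)^2$, and let $\mathcal N(\mathcal G,\|\cdot\|,\zeta)$ be the least number of balls of radius $\zeta$ that cover $\mathcal G$. Centers can be moved into $\mathcal G$ by doubling the radius. We often use
$$|\min_Kg-\min_Kg'|\le\max_K|g-g'|,\tag{1}$$
which is the intermediate adversarial example lemma of Xiao et al. (2022).

## 4. Main Challenges in Obtaining Tight Bounds

There are three obstacles, and we state one lemma for each. All proofs are in Appendix A.

### 4.1 Covering the Adversarial Increments

A cover of the weights has a size that grows with the number of parameters. A uniform cover of the functions on a ball has a size that grows with $d$, even for linear functions. We avoid both by writing
$$\tilde f(x,y)=yf(x)+\Delta_f(x,y),\qquad\Delta_f(x,y)=\min_{\delta\in K}y\big(f(x+\delta)-f(x)\big),\tag{2}$$
and covering only the class $\mathcal D=\{\Delta_f:f\in\mathcal F\}$.

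The increment $f(x_i+\delta)-f(x_i)$ is itself a network in $\delta$, whose activations depend on the clean pre-activations at $x_i$. Its input has norm at most $\bar\epsilon$, so the number of neurons needed to approximate it depends on $\bar\epsilon$ rather than on $R$. Moreover, once the activations are given, the minimum over $\delta$ depends on the first matrix $U_1$ only through the set $U_1K$. This set has a description whose length does not depend on $d$.

**Lemma 1 (Increment Cover).** *Let $2\le p\le\infty$ and $0<\zeta\le M\bar\epsilon$. Then*
$$\ln\mathcal N(\mathcal D,\|\cdot\|_{\mathcal S},\zeta)\lesssim\frac{l^5\kappa^2M^4\bar\epsilon^2R^2}{\zeta^4}.$$

### 4.2 Reducing the Depth

The errors in Lemma 1 add up over the layers. For ReLU, however, only logarithmically many layers matter. A layer of unit Frobenius norm at least halves the area spanned by any two hidden vectors, so all hidden vectors approach a single ray exponentially fast.

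**Lemma 2 (Depth Reduction).** *Let $\rho$ be the ReLU, let all $M_j=1$, and let $2\le L<l$. For each $f\in\mathcal F$ there is a depth-$L$ network $f'$, with the same first $L-1$ layers and an output vector of norm at most $1$, such that*
$$|f(x)-f'(x)|\le2^{1-L/2}R\qquad\text{whenever }|x|\le R.$$

### 4.3 The Attacker as a Prover

The lower bound of Xiao et al. (2022) reduces to linear functions, so it cannot detect the width. To go further we must use many more of the bits stored in the weights.

We store $J$ codewords of length $N$ in the first layer. An input names one codeword and one position in it. The attacker tries to drive the output to zero, which requires supplying a transcript that extracts the named bit and shows it to be $+1$. The network only checks the transcript. These checks are local, so one hidden layer of small norm is enough.

**Lemma 3 (Adversarial Shattering).** *There are absolute constants $c_0\in(0,1/64]$ and $c_1,C_0,C_1>0$ with the following property. Let $\rho$ be the ReLU, $2\le p\le\infty$ and $\epsilon>0$. Let $N=2^r$ with $r\ge1$, put $D=\lceil C_0r\ln(2r)\rceil$, and let $J$ be an integer. Suppose that*
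$$N\le J\le\min\{d/16,\ c_0NB^2/\epsilon^2\},\qquad h_1\ge C_1ND.$$
*Then there are $NJ/2$ points with $\|x\|_p\le B$ such that, for every subset of them, some $f\in\mathcal F$ has $\tilde f(x,1)=0$ on the subset and*
$$\tilde f(x,1)\ge\gamma:=\frac{c_1M\bar\epsilon}{rD^2\sqrt N}$$
*on the remaining points.*

When $\epsilon/B$ is constant, we can take $J$ of order $N$. Up to logarithms, the number of shattered points is then $(M\bar B/\gamma)^4$. In particular, the adversarial ramp loss with margin $\gamma$ takes every $0/1$ pattern on these points.

## 5. Bounds for Adversarial Rademacher Complexity

### 5.1 Upper Bounds

**Theorem 1 (Size-Independent Bound).** *For $2\le p\le\infty$ and every sample,*
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\lesssim M\left(\frac{\kappa\bar B}{\sqrt n}+l^{5/4}\kappa^{1/2}\,\frac{\sqrt{\bar\epsilon R}}{n^{1/4}}\right).$$

For positively homogeneous activations, this bound contains no width and no logarithm. For other activations, the width enters only through $\ln\ln h$. The proof has three steps:

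- Split $\tilde f$ as in (2).
- Bound the clean part by layer peeling.
- Bound the increments by Lemma 1 and Dudley's integral.

For narrow networks or low-dimensional inputs, the next bound is better.

**Theorem 2 (First-Layer Bound).** *Let $m=\min\{d,h_1\}$ if $p\ge2$, and $m=d$ if $1\le p<2$. For every sample,*
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\lesssim\kappa MR\sqrt{\frac mn}\,\ln^{5/2}n .$$

The case $m=d$ combines the discretization idea of Mustafa et al. (2022) with a fat-shattering estimate, in the spirit of Attias et al. (2022). The case $m=h_1$ also needs a cover of the sets $W_1K$.

**Theorem 3 (ReLU Networks).** *Let $\rho$ be the ReLU.*

*(a) Theorems 1 and 2 hold with $l$ replaced by $l_n=\min\{l,\,2+\lceil\log_2n\rceil\}$ and $\kappa$ replaced by $\sqrt{l_n}$.*

*(b) If $l=2$, then also $\mathcal R_{\mathcal S}(\tilde{\mathcal F})\lesssim M\big(R/\sqrt n+\bar\epsilon\sqrt{d/n}\,\ln^{3/2}n\big)$ for every $p\ge1$.*

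**Comparison with the Frobenius Norm Bound.** In our notation, the main theorem of Xiao et al. (2022) gives the rate $MR\,\big(\sum_jh_jh_{j-1}\ln(3l)\big)^{1/2}/\sqrt n$. When $d$ and the hidden widths equal $h$, Theorem 2 gains a factor $\sqrt h$, up to logarithms, for every activation and every $p$. For ReLU and $p\ge2$, Theorem 3 replaces the parameter count $\sum_jh_jh_{j-1}$ by $\min\{d,h_1,\sqrt n\}$, up to powers of $\ln n$.

**Comparison with Standard Bounds.** At $\epsilon=0$ and $p=2$, Theorem 3 gives $\mathcal R_{\mathcal S}(\mathcal F)\lesssim MB\sqrt{\min\{l,\ln n\}/n}$. For ReLU, this improves the depth-independent rate of Golowich et al. (2018) from $n^{-1/4}$ to $\sqrt{(\ln n)/n}$.

### 5.2 Lower Bound

Define
$$\Lambda=\frac{\bar B}{\sqrt n}+\min\left\{\frac{\sqrt{\bar B\bar\epsilon}}{n^{1/4}},\ \ \bar B\sqrt{\frac{h_1}n},\ \ \bar\epsilon\sqrt{\frac dn}\right\}.$$

**Theorem 4 (Lower Bound).** *Let $\rho$ be the ReLU, $2\le p\le\infty$ and $0<\epsilon\le\sqrt{c_0}\,B$. For every architecture and every $n\ge2$, there is a sample with*
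$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\gtrsim\frac{M\Lambda}{\ln^4n}.$$

**Corollary 5 (Tightness).** *Under the assumptions of Theorem 4,*
$$\frac{M\Lambda}{\ln^4n}\lesssim\sup_{\mathcal S}\mathcal R_{\mathcal S}(\tilde{\mathcal F})\lesssim M\Lambda\ln^3n$$
*in each of three cases: (i) $l=2$; (ii) $d\ge n$; (iii) $\epsilon\ge c'B$ for a fixed $c'>0$, on which the upper constant then depends.*

Take $l=p=2$, $h_1=d=\lceil\sqrt n\rceil$ and $\epsilon=\sqrt{c_0}B$. The worst-case ARC is then $\widetilde\Theta(MBn^{-1/4})$, while the standard complexity is $O(MBn^{-1/2})$. So the agreement between robust and standard bounds, which Xiao et al. (2024) established under entrywise $\ell_1$ constraints, is impossible under Frobenius constraints.

## 6. Conclusion

**Limitation.** The lower bound concerns worst-case samples and attacks with $\epsilon\le\sqrt{c_0}B$. Its constants and logarithms are not optimized. We do not prove a size-independent bound for $p<2$, and we do not treat multi-class losses or $(1,\infty)$-norm constraints. The upper and lower bounds can differ when $l\ge3$, $d<n$ and $\epsilon\ll B$ all hold.

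Frobenius norms alone do control the robust generalization of ReLU networks, at any size. For attacks of fixed relative strength, the worst-case ARC grows like the square root of $\min\{d,h_1\}$ until this quantity reaches $\sqrt n$, and then it stops growing. It would be interesting to know whether adversarial training on natural data produces networks that approach this worst case.

## Appendix A. Proofs of Technical Results

**Normalization.** Put $s_j=L_\rho^{j-1}M_1\cdots M_j$ and $\rho_j(t)=\rho(s_jt)/(L_\rho s_j)$. Then $f/M$ is the network with matrices $W_j/M_j$ and activations $\rho_j$. We may therefore assume that $M=1$ and $\|W_j\|_F\le1$, and that layer $j$ has a $1$-Lipschitz activation $\rho_j$ with $\rho_j(0)=0$. The ReLU is unchanged by this step.

Let $\mathcal F_j$ be the class of such scalar networks of depth $j$, with hidden widths $h_1,\dots,h_{j-1}$. Let $z_j(x)$ denote the vector of pre-activations in layer $j$. The letters $g_i,g_i'$ denote independent standard Gaussians.

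### A.1 Tools

We use the following published results. For (T1)–(T3), see Ledoux and Talagrand (1991) and Vershynin (2018).

**(T1) Dudley's integral.** If all members of $\mathcal G$ have $\|\cdot\|_{\mathcal S}$-norm at most $b$, then for every $\alpha>0$,
$$\mathcal R_{\mathcal S}(\mathcal G)\lesssim\alpha+\frac1{\sqrt n}\int_{\min\{\alpha,b\}}^b\sqrt{\ln\mathcal N(\mathcal G,\|\cdot\|_{\mathcal S},\zeta)}\,d\zeta .$$

**(T2) Contraction.** Let $T\subset\mathbb R^m$ be bounded, let $\Psi$ be convex and increasing, and let each $\omega_i$ be $1$-Lipschitz with $\omega_i(0)=0$. Then
$$\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_i\sigma_i\omega_i(t_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_i\sigma_it_i\Big).$$
Conditioning on the $|g_i|$ gives the same inequality with $g_i$ in place of $\sigma_i$.

**(T3) Sudakov's inequality and its dual.** For $T\subset\mathbb R^m$,
$$\ln\mathcal N(T,|\cdot|,t)\lesssim t^{-2}\Big(\mathbb E\sup_{u\in T}\sum_ig_iu_i\Big)^2.$$
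For $0<\eta\le1$, the unit Frobenius ball of $k\times s$ matrices has an $\eta$-cover in operator norm of log-size $\lesssim\min\{(k+s)/\eta^2,\ ks\ln(3/\eta)\}$. The first term is the dual Sudakov inequality, since a Gaussian matrix has expected norm at most $\sqrt k+\sqrt s$. The second is the volume bound.

**(T4) Rudelson and Vershynin (2006, Theorem 4.4).** Let $\mathcal G$ consist of functions from a finite set $T$ to $[-1,1]$. For $0<a<1$ and $0<t<1/2$,
$$\ln\mathcal N(\mathcal G,\|\cdot\|_\infty,t)\lesssim v\,\ln(2|T|/t)\,\ln^a(2|T|),$$
where $v$ is the fat-shattering dimension of $\mathcal G$ at scale $c\,a\,t$, and $c>0$ is absolute.

We also need three auxiliary lemmas.

**Lemma 4 (Clean Complexity).** *For $j\le l$ and any points with $|x_1|,\dots,|x_m|\le b$,*
$$\mathbb E\sup_{f\in\mathcal F_j}\sum_ig_if(x_i)\lesssim\kappa b\sqrt m.$$
*The same bound holds with $\sigma_i$ in place of $g_i$.*

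*Proof.* Consider the grid $\{(1+1/l)^i/(l\sqrt h):i=0,1,\dots\}$. Given a network, obtain a vector $\nu_1$ by rounding the row norms of $W_1$ up to the grid. Obtain $\nu_{j+1}$ by rounding up the entries of $\mathrm{abs}(W_{j+1})\nu_j$, where $\mathrm{abs}$ acts entrywise. With the convention $|\nu_0|=1$, we have
$$|\nu_j|\le(1+1/l)|\nu_{j-1}|+1/l,$$
so $|\nu_j|\le2e-1<5$.

Let $\Omega_j$ consist of the functions $t\mapsto\pm\rho_j(\nu t)/\nu$ for grid values $\nu\le5$. It has $O(l\ln(5lh))$ elements, and at most two if $\rho$ is positively homogeneous. Hence $\sum_{j<l}\ln|\Omega_j|\lesssim\kappa^2$. Define
$$\mathcal G_1=\{\langle w,\cdot\rangle:|w|\le1\},\qquad\mathcal G_{j+1}=\operatorname{conv}\{\omega\circ q:\omega\in\Omega_j,\ q\in\mathcal G_j\}.$$
Since $\sum_v|(W_{j+1})_{uv}|\nu_{j,v}\le\nu_{j+1,u}$, induction gives $z_{j,u}/\nu_{j,u}\in\mathcal G_j$ for every neuron $u$. Thus $\mathcal F_j\subset5\mathcal G_j$.

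Put $Y_j=\sup_{q\in\mathcal G_j}\sum_ig_iq(x_i)$. Bounding the maximum over $\Omega_j$ by a sum and applying (T2) gives $\mathbb Ee^{\lambda Y_{j+1}}\le|\Omega_j|\,\mathbb Ee^{\lambda Y_j}$ for $\lambda>0$. Gaussian concentration for $Y_1=|\sum_ig_ix_i|$ gives $\mathbb Ee^{\lambda Y_1}\le\exp(\lambda b\sqrt m+\lambda^2b^2m/2)$. By Jensen's inequality,
$$\mathbb EY_j\le b\sqrt m+\lambda b^2m/2+C\kappa^2/\lambda .$$
Take $\lambda=\kappa/(b\sqrt m)$. Finally, Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. ∎

**Lemma 5 (Uniform Sampling).** *Let $(a,w,\chi)$ be a random triple with finitely many values, where $a$ and $w$ are unit vectors and $\chi$ is $1$-Lipschitz with $\chi(0)=0$. For $k$ independent copies, put*
$$E=\sup_{|\xi|\le\bar\epsilon}\Big|\frac1k\sum_{u=1}^ka_u\chi_u(\langle w_u,\xi\rangle)-\mathbb E\,a\chi(\langle w,\xi\rangle)\Big|.$$
*Then $\mathbb EE^2\lesssim\bar\epsilon^2/k$.*

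*Proof.* By symmetrization, $\mathbb EE\lesssim k^{-1}\mathbb E\sup_{|b|\le1,|\xi|\le\bar\epsilon}X_{b,\xi}$, where
$$X_{b,\xi}=\sum_ug_u\langle a_u,b\rangle\chi_u(\langle w_u,\xi\rangle).$$
Conditionally on the triples,
$$\mathbb E(X_{b,\xi}-X_{b',\xi'})^2\le2\sum_u\big(\bar\epsilon^2\langle a_u,b-b'\rangle^2+\langle w_u,\xi-\xi'\rangle^2\big).$$
The right side is the increment variance of the process $\sqrt2\sum_u(\bar\epsilon g_u\langle a_u,b\rangle+g_u'\langle w_u,\xi\rangle)$, whose expected supremum is at most $2\bar\epsilon\sqrt{2k}$. The Sudakov–Fernique inequality gives $\mathbb EE\lesssim\bar\epsilon/\sqrt k$. Changing one triple changes $E$ by at most $2\bar\epsilon/k$, so $\operatorname{Var}E\le2\bar\epsilon^2/k$ by the Efron–Stein inequality. ∎

**Lemma 6 (Images of the Perturbation Set).** *Let $2\le p\le\infty$, and let $k,s\ge1$ be integers. The family $\{WK:W\in\mathbb R^{k\times d},\ \|W\|_F\le1\}$ has a cover of radius $10\bar\epsilon/\sqrt s$ in Hausdorff distance, of log-size $\lesssim\min\{(k+s)s,\ ks\ln(3s)\}$.*

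*Proof.* The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit ball. The support function of $WK$ is $b\mapsto\epsilon\|W^\top b\|_q$, where $q\in[1,2]$ is conjugate to $p$.

There is an integrable random vector $\theta\in\mathbb R^d$ with $\|u\|_q=\mathbb E|\langle u,\theta\rangle|$ for all $u$. For $q=1$, take $d$ times a uniformly chosen basis vector. For $q>1$, take suitably scaled independent symmetric $q$-stable coordinates. With $g$ a standard Gaussian vector in $\mathbb R^k$,
$$\epsilon\,\mathbb E|W\theta|=\sqrt{\pi/2}\;\epsilon\,\mathbb E\|W^\top g\|_q\le\sqrt{\pi/2}\;\bar\epsilon\,\mathbb E|W^\top g|\le2\bar\epsilon .$$
After reweighting the law of $\theta$ by $|W\theta|$, we can therefore write the support function as $2\bar\epsilon\,\mathbb E|\langle b,\vartheta\rangle|$, for a random vector with $|\vartheta|\le1$.

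Draw $s$ copies of $\vartheta$. By symmetrization and contraction, for some draw the empirical mean of $|\langle b,\vartheta\rangle|$ is within $4/\sqrt s$ of its expectation for all $|b|\le1$. So the support function is within $8\bar\epsilon/\sqrt s$ of the support function
$$b\mapsto2\bar\epsilon s^{-1/2}\|\Theta b\|_1,$$
where $\Theta$ is the $s\times k$ matrix with rows $\vartheta_i/\sqrt s$. This matrix has $\|\Theta\|_F\le1$. Moving $\Theta$ by $s^{-1/2}$ in operator norm changes the function by at most $2\bar\epsilon/\sqrt s$. Now apply (T3). ∎

### A.2 Proof of Lemma 1

Fix an integer $k\ge1$ and put $t=\bar\epsilon/\sqrt k$.

**Step 1: the increment network.** For sample $i$ and neuron $v$ of layer $j$, let
$$\psi^i_{j,v}(s)=\rho_j(z_{j,v}(x_i)+s)-\rho_j(z_{j,v}(x_i)).$$
Induction over the layers gives, with $U_j=W_j$,
$$f(x_i+\delta)-f(x_i)=U_l\,\psi^i_{l-1}\big(U_{l-1}\cdots\psi^i_1(U_1\delta)\cdots\big).\tag{3}$$

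We will modify the right side of (3). At every stage, the matrices have Frobenius norm at most $1$, and the coordinate maps are $1$-Lipschitz and vanish at $0$. Two facts follow. First, for $\delta\in K$ all intermediate vectors have norm at most $\bar\epsilon$. Second, an error in an intermediate vector changes the output by at most the norm of that error.

Define the *cost* of a modification as the root mean square, over $i$, of the largest change in the output over $\delta\in K$. By (1), the sum of the costs bounds the change of $\Delta_f$ in $\|\cdot\|_{\mathcal S}$.

**Step 2: sampling neurons.** Process the layers in the order $j=l-1,\dots,1$. When layer $j$ is reached, $U_j$ still equals $W_j$. Let $w_v$ be its rows, and let $a_v$ be the columns of the current $U_{j+1}$. By Cauchy–Schwarz,
$$Z=\sum_v|a_v||w_v|\le1.$$
If $Z=0$, the current network vanishes, and we include the zero function in the cover. Otherwise, draw $v$ with probability $|a_v||w_v|/Z$. Put $\hat a_v=a_v/|a_v|$ and $\hat w_v=w_v/|w_v|$, and define
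$$q_v=\frac{z_{j,v}}{|w_v|}\in\mathcal F_j,\qquad\omega_v(s)=\frac{\rho_j(|w_v|s)}{|w_v|},\qquad\chi^i_v(s)=\omega_v(q_v(x_i)+s)-\omega_v(q_v(x_i)).$$
Then, for every $\xi$,
$$U_{j+1}\psi_j^i(U_j\xi)=Z\,\mathbb E_v\big[\hat a_v\chi_v^i(\langle\hat w_v,\xi\rangle)\big].$$
Replace the expectation by an average over $k$ independent draws, using the same draws for all $i$. Averaging Lemma 5 over $i$ shows that some outcome has cost $\lesssim t$.

The result again has the form (3). The new $U_j$ has the $k$ rows $\hat w_v/\sqrt k$, and the new $U_{j+1}$ has the $k$ columns $Z\hat a_v/\sqrt k$. Both have Frobenius norm at most $1$. The new coordinate maps are
$$s\mapsto k^{-1/2}\big[\omega_v(q_v(x_i)+\sqrt k\,s)-\omega_v(q_v(x_i))\big].\tag{4}$$

**Step 3: rounding.** Every hidden layer now has $k$ neurons. We round the remaining data to finite sets that do not depend on $f$, in the following order.

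1. Round each of $U_2,\dots,U_l$, inside the Frobenius ball, to accuracy $k^{-1/2}$ in operator norm. Each costs at most $t$. By (T3), each needs log-size $\lesssim k^2$.

2. Round each $q_v$, inside $\mathcal F_j$, to accuracy $t$ in $\|\cdot\|_{\mathcal S}$. Replacing $q_v$ by $q_v'$ changes (4) by at most $2|q_v(x_i)-q_v'(x_i)|/\sqrt k$, so each layer costs at most $2t$. By Lemma 4 and (T3), each neuron needs log-size $\lesssim\kappa^2\bar B^2/t^2$.

3. The arguments of $\omega_v$ in (4) lie in $[-b,b]$, where $b=\bar B+\sqrt k\,\bar\epsilon$. Round $\omega_v$ to uniform accuracy $t$ on this interval, among $1$-Lipschitz functions on $\mathbb R$ that vanish at $0$. Each layer costs at most $2t$. Piecewise linear approximation shows that each neuron needs log-size $\lesssim1+b/t=1+\bar B/t+k$.

4. The value at sample $i$ is now $\min_{\xi\in U_1K}y_i\Psi_i(\xi)$, where $\Psi_i$ is $1$-Lipschitz and is determined by the choices above. Round the set $U_1K$ by Lemma 6 with $s=k$. This changes each value by at most $10t$ and needs log-size $\lesssim k^2$.

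Since $t\le R$ and $k=\bar\epsilon^2/t^2\le R^2/t^2$, we have built a cover of radius $Clt$ and log-size
$$\lesssim lk\kappa^2R^2/t^2=l\kappa^2\bar\epsilon^2R^2/t^4 .$$
Choose $k=\lceil(Cl\bar\epsilon/\zeta)^2\rceil$, with $C\ge1$. Then $Clt\le\zeta$ and $t\gtrsim\zeta/l$, which proves the lemma. ∎

### A.3 Proof of Lemma 2

Write $\operatorname{ar}(a,b)=(|a|^2|b|^2-\langle a,b\rangle^2)^{1/2}$ for the area spanned by $a$ and $b$. We claim that
$$\operatorname{ar}(\rho(Wa),\rho(Wb))\le\tfrac12\operatorname{ar}(a,b)\qquad\text{if }\langle a,b\rangle\ge0\text{ and }\|W\|_F\le1.\tag{5}$$

If $a$ and $b$ are linearly dependent, one is a nonnegative multiple of the other, and both sides vanish. Otherwise, the least squared norm of a vector $w$ with $\langle w,a\rangle=\alpha$ and $\langle w,b\rangle=\beta$ is
$$Q(\alpha,\beta)=\frac{\alpha^2|b|^2+\beta^2|a|^2-2\alpha\beta\langle a,b\rangle}{\operatorname{ar}(a,b)^2}.$$
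We have $Q(\rho(\alpha),\rho(\beta))\le Q(\alpha,\beta)$. This is clear when $\alpha$ and $\beta$ have the same sign. When their signs differ, all three terms of the numerator are nonnegative, and applying $\rho$ deletes two of them.

Using this for each row of $W$ gives a matrix $W'$ with $\|W'\|_F\le1$, $W'a=\rho(Wa)$ and $W'b=\rho(Wb)$. On the plane spanned by $a$ and $b$, it multiplies areas by the product of two singular values whose squares sum to at most $1$. This proves (5).

Let $u_j(x)=\rho(z_j(x))$. These vectors have nonnegative entries, so (5) applies from the second layer on. With $u=u_{L-1}$, we get
$$\operatorname{ar}(u(x),u(x'))\le2^{2-L}R^2\qquad\text{for }|x|,|x'|\le R.$$
Let $x^*$ maximize $|u|$ on this ball, and put $\mu=|u(x^*)|$. If $\mu=0$, take $f'=0$. Otherwise put $v=u(x^*)/\mu$. On the ball, $\langle v,u(x)\rangle\ge0$ and
$$|u(x)-\langle v,u(x)\rangle v|\le\min\{\mu,\ 2^{2-L}R^2/\mu\}\le2^{1-L/2}R .$$
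Write $f=T\circ u$. The map $T$ is $1$-Lipschitz and positively homogeneous, and $|T(v)|\le1$. Hence $f'(x)=T(v)\langle v,u(x)\rangle$ has the required properties. ∎

### A.4 Proof of Lemma 3

We first build a code and a Boolean verifier. We then turn the verifier into a network and place its variables in $\mathbb R^d$.

For sign vectors, $\operatorname{dist}$ denotes the fraction of coordinates in which they differ. A *check* is a $D$-tuple of coordinates, with repetitions allowed. A sign vector passes the check if the product of those coordinates is $+1$. For a list $\mathcal L$ of checks, $\operatorname{viol}(\mathcal L,w)$ is the fraction that $w$ fails. It is $0$ for the empty list.

**Step 1: checks that detect moderate errors.** *For $m\ge1$ and $0<\beta\le1/2$, there is a list $\mathcal L(m,\beta)$ of at most $18\beta m\ln(e/\beta)$ checks on $\{\pm1\}^m$ such that, whenever $z$ passes all of them,*
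$$\operatorname{dist}(w,z)\le\beta\ \text{ and }\ \operatorname{viol}(\mathcal L(m,\beta),w)<\tfrac14\quad\Longrightarrow\quad\operatorname{dist}(w,z)<\tfrac1D.\tag{6}$$

If $\beta m<1$, the empty list works. Otherwise, draw $q=\lceil17\beta m\ln(e/\beta)\rceil$ checks independently and uniformly. Fix an error set of density $\theta\in[1/D,\beta]$. A random check meets it an odd number of times with probability
$$\frac{1-(1-2\theta)^D}2\ge\frac{1-e^{-2}}2>0.43.$$
By Hoeffding's inequality, the probability that fewer than $q/4$ checks do so is at most $e^{-q/16}$. There are at most $(e/\beta)^{\beta m}<e^{q/16}$ such error sets, so some list works for all of them.

**Step 2: the codes.** Put $\beta_0=10^{-3}$, so that $18\beta_0\ln(e/\beta_0)\le1/4$. Choose $C_0$ so large that, for all $r\ge1$,
$$D\ge\max\{2r,\ 3/\beta_0\},\qquad 18r\cdot\frac3D\ln\frac{eD}3\le\frac14 .$$
Let $N_b=N/2^b$. Define $\mathcal L_0=\mathcal L(N,\beta_0)$, and $\mathcal L_b=\mathcal L(N_b,3/D)$ for $1\le b\le r$.

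Let $\mathcal C$ be the set of $z\in\{\pm1\}^N$ such that, for every $0\le b\le r$, each of the $2^b$ consecutive blocks of length $N_b$ passes $\mathcal L_b$. These are at most $N/4+N/4$ linear conditions over $\mathbb F_2$. So there is a set $I$ of $N/2$ coordinates on which $\mathcal C$ takes every sign pattern.

Similarly, $\mathcal L_*=\mathcal L(2r,\beta_0)$ has at most $r/2$ checks. After reordering coordinates, the vectors that pass it take every pattern on the first $r$ coordinates. For each position $k\in\{0,\dots,N-1\}$, fix such a vector $\pi(k)$ whose first $r$ entries encode the binary digits of $k$, most significant first. Thus the $b$-th entry says which half of the current block of length $N_{b-1}$ contains $k$.

**Step 3: the verifier.** Its variables are two *shares* $a,a'\in\{\pm1\}^N$, a *pointer* $\pi\in\{\pm1\}^{2r}$, and a *transcript* $w=(w^0,\dots,w^r)$ with $w^b\in\{\pm1\}^{N_b}$. Let $\odot$ be the entrywise product, and let $w^{b-1}[\pi_b]$ be the half of $w^{b-1}$ selected by $\pi_b$. Define
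$$\begin{aligned}V={}&D\operatorname{dist}(w^0,a\odot a')+D\sum_{b=1}^r\operatorname{dist}(w^b,w^{b-1}[\pi_b])\\&+4\operatorname{viol}(\mathcal L_*,\pi)+4\sum_{b=0}^r\operatorname{viol}(\mathcal L_b,w^b)+\mathbf 1\{w^r=-1\}.\end{aligned}$$

*Claim. Let $z=a_*\odot a_*'\in\mathcal C$ and $k\in I$.*

*(i) If $z_k=1$, then $V(a_*,a_*',\pi(k),w)=0$ for some $w$.*

*(ii) If $z_k=-1$, then $V(a,a',\pi,w)\ge1$ for every $w$, provided that*
$$\operatorname{dist}(a,a_*)\le\beta_0/3,\qquad\operatorname{dist}(a',a_*')\le\beta_0/3,\qquad\operatorname{dist}(\pi,\pi(k))\le\beta_0.\tag{7}$$

Let $z^b$ be the block of $z$ of length $N_b$ that contains position $k$. For (i), take $w^b=z^b$.

For (ii), suppose that $V<1$, so that each summand of $V$ is less than $1$.

- By (6), $\operatorname{dist}(\pi,\pi(k))<1/D\le1/(2r)$. Hence $\pi=\pi(k)$.
- We have $\operatorname{dist}(w^0,z)\le1/D+2\beta_0/3\le\beta_0$. So (6) gives $\operatorname{dist}(w^0,z^0)<1/D$.
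- Suppose that $\operatorname{dist}(w^{b-1},z^{b-1})<1/D$. Passing to a half at most doubles the distance, so $\operatorname{dist}(w^b,z^b)<3/D$. Then (6) improves this to $\operatorname{dist}(w^b,z^b)<1/D$.

At $b=r$ we obtain $w^r=z_k=-1$. The last summand then equals $1$, a contradiction.

**Step 4: the verifier as one hidden layer.** A *literal* is a variable or its negative. Write $V=\sum_c\lambda_c\chi_c$, where $\lambda_c>0$ and each $\chi_c\in\{0,1\}$ is a function of the sum of $q_c$ literals. This is possible for the following reasons.

- Failure of a check is a parity of $D$ literals.
- The event $w_t^0\ne a_ta_t'$ is a parity of three literals.
- The event $w^b_t\ne(w^{b-1}[\pi_b])_t$ is a disjoint union of four conjunctions of three literals.
- The last summand involves one literal.

There are $O(N)$ terms. The checks have total weight $O(r)$, and the other terms have total weight $O(rD)$. Hence
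$$\sum_cq_c\lesssim ND,\qquad\sum_c\lambda_cq_c^2\lesssim rD^2.\tag{8}$$

We now extend each term to real variables. Consider a term with literals $v_1,\dots,v_q$. Let $\psi$ interpolate its values linearly between the points $-q,-q+2,\dots,q$, and be constant outside $[-q,q]$. Then $\psi$ is $\frac12$-Lipschitz. Put
$$\hat\chi(v)=\psi\Big(\sum_{i=1}^qv_i\Big)+\frac12\sum_{i=1}^q\big||v_i|-1\big|.$$
Rounding the variables to their signs, with $\operatorname{sign}0=1$, moves the literal $v_i$ by exactly $||v_i|-1|$. Therefore $\hat V=\sum_c\lambda_c\hat\chi_c$ satisfies
$$\hat V(v)\ge V(\operatorname{sign}v)\ge0,\qquad\text{and }\hat V=V\text{ on sign vectors.}\tag{9}$$

The function $\psi$ is a constant plus $q+1$ shifted ReLUs, all with coefficients in $[-1,1]$. Also,
$$\big||s|-1\big|=1-\rho(s)-\rho(-s)+2\rho(s-1)+2\rho(-s-1).$$
Writing constants as multiples of $\rho(1)$ and using (8), we obtain a representation with $O(ND)$ neurons:
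$$\hat V(v)=\sum_u\alpha_u\,\rho(\langle\theta_u,v\rangle+\eta_u),\qquad\sum_u|\alpha_u|\big(\|\theta_u\|_1+|\eta_u|\big)\lesssim rD^2.\tag{10}$$

**Step 5: the points.** Let $d'$ be the power of two in $(d/8,d/4]$, and fix four disjoint blocks of $d'$ coordinates. Each of $J$, $2r$ and $2N$ is at most $d'$.

For $m\le d'$, a block contains $m$ disjoint groups of $\lfloor d'/m\rfloor\ge d/(16m)$ coordinates. Let $P_m$ return the $m$ group averages multiplied by $\sqrt d$. Its operator norm is at most $4\sqrt m$. Every sign vector is the image under $P_m$ of a vector whose entries have size at most $1/\sqrt d$.

Let $H_1,\dots,H_J\in\{\pm1\}^{d'}$ be distinct columns of a Hadamard matrix. Writing $x^{(1)},\dots,x^{(4)}$ for the four blocks of $x$, define the linear maps
$$\xi(x)=\Big(\frac{\sqrt d\,\langle H_j,x^{(1)}\rangle}{d'\bar B}\Big)_{j\le J},\quad\Pi(x)=\frac{P_{2r}x^{(2)}}{\bar B},\quad\tau(x)=\frac{P_1x^{(3)}}{\bar B},\quad w(x)=\frac{P_{2N-1}x^{(4)}}{\bar\epsilon}.$$
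Their operator norms are at most $3/\bar B$, $4\sqrt{2r}/\bar B$, $4/\bar B$ and $6\sqrt N/\bar\epsilon$, respectively.

For $j\le J$ and $k\in I$, choose $x_{j,k}$ with entries of size at most $\bar B/\sqrt d=Bd^{-1/p}$ such that
$$\xi(x_{j,k})=e_j,\qquad\Pi(x_{j,k})=\pi(k),\qquad\tau(x_{j,k})=1,\qquad w(x_{j,k})=0,$$
where $e_j$ is the $j$-th basis vector. These $NJ/2$ points satisfy $\|x_{j,k}\|_p\le B$.

**Step 6: the network.** Fix a subset of the points. For each $j$, choose $z^{(j)}\in\mathcal C$ such that, for $k\in I$, we have $z^{(j)}_k=1$ exactly when $x_{j,k}$ is in the subset. Let $Z$ be the $N\times J$ matrix with these columns.

The matrix $Z$ may have a large operator norm, which is why we split it into shares. Let $A$ be a uniformly random $N\times J$ sign matrix, and put $A'=A\odot Z$. Both are uniformly distributed, so each has expected operator norm $O(\sqrt N+\sqrt J)$ (Vershynin, 2018, Section 4.4). By Markov's inequality, we can fix $A$ with $\|A\|_{\rm op},\|A'\|_{\rm op}\le C_2\sqrt J$, where $C_2$ is absolute.

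Put $v(x)=(A\xi(x),A'\xi(x),\Pi(x),w(x))$ and
$$F(x)=\sum_u\alpha_u\,\rho\big(\langle\theta_u,v(x)\rangle+\eta_u\tau(x)\big).$$
This is a two-layer network without biases. When $\tau(x)>0$, homogeneity and (9) give
$$F(x)=\tau(x)\,\hat V\big(v(x)/\tau(x)\big)\ge\tau(x)\,V(\operatorname{sign}v(x)).\tag{11}$$

Now let $x=x_{j,k}+\delta$ with $\delta\in K$, so that $|\delta|\le\bar\epsilon$. The hypotheses give $J\epsilon^2/B^2\le c_0N$, and hence $\epsilon^2/B^2\le c_0$. A coordinate equal to $\pm1$ changes sign only if it moves by at least $1$. Consequently:

- each share has at most $(3C_2\sqrt J\,\epsilon/B)^2\le9C_2^2c_0N$ sign changes;
- the pointer has at most $16c_0\cdot2r$ sign changes;
- $\tau(x)\ge1-4\sqrt{c_0}\ge1/2$.

For a small enough absolute constant $c_0$, condition (7) therefore holds for $\operatorname{sign}v(x)$, with $a_*$ and $a_*'$ the $j$-th columns of $A$ and $A'$.

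By (11), $F\ge0$ on $x_{j,k}+K$. If $z_k^{(j)}=-1$, part (ii) of the Claim gives $F\ge1/2$ on this set. If $z_k^{(j)}=1$, the transcript from part (i) equals $w(\delta)$ for some $\delta$ supported on the fourth block, with entries of size at most $\bar\epsilon/\sqrt d=\epsilon d^{-1/p}$. This $\delta$ lies in $K$, and $F(x_{j,k}+\delta)=0$.

It remains to bound the norms. Each coordinate of $v(x)$, and also $\tau(x)$, is a linear functional of norm
$$\lesssim\max\{\sqrt J/\bar B,\ \sqrt N/\bar\epsilon\}=\sqrt N/\bar\epsilon.$$
By (10), $F=\sum_u\alpha_u\rho(\langle b_u,\cdot\rangle)$ with
$$\Gamma:=\sum_u|\alpha_u||b_u|\lesssim rD^2\sqrt N/\bar\epsilon.$$
Rescale each neuron so that its incoming and outgoing weights have equal norm. Then both matrices of $F/\Gamma$ can be taken to have Frobenius norm $1$. For $l>2$, append single neurons of weight $1$, which preserve nonnegative values. Pad all layers with zeros. The resulting $f\in\mathcal F$ has $\tilde f=0$ on the subset and $\tilde f\ge1/(2\Gamma)$ on the other points. ∎

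### A.5 Proofs of Theorems 1–3

**Proof of Theorem 1.** By (2) and Lemma 4,
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\le C\kappa\bar B/\sqrt n+\mathcal R_{\mathcal S}(\mathcal D).$$
The members of $\mathcal D$ are bounded by $\bar\epsilon$, so we may assume $\epsilon>0$. Lemma 1 and (T1) give, for every $\alpha>0$,
$$\mathcal R_{\mathcal S}(\mathcal D)\lesssim\alpha+\frac{l^{5/2}\kappa\bar\epsilon R}{\alpha\sqrt n}.$$
Take $\alpha=l^{5/4}(\kappa\bar\epsilon R)^{1/2}n^{-1/4}$. ∎

**Proof of Theorem 2.** Let $\mathbb B$ be the Euclidean ball of radius $R$. Every $f\in\mathcal F$ is $1$-Lipschitz and is bounded by $R$ on $\mathbb B$. We may therefore assume $m\le n$. Fix $t\in[R/\sqrt n,R]$.

Let $E$ be a subspace of dimension at most $m$. Let $T$ be a $t$-net of $E\cap\mathbb B$ with $|T|\le(3\sqrt n)^m$. If $v$ points of $\mathbb B$ are shattered at scale $s$, the Rademacher complexity on those points is $\gtrsim s$. Lemma 4 then gives $v\lesssim\kappa^2R^2/s^2$.

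Apply (T4) to $\mathcal F/R$ on $T$, at scale $t/(3R)$, with $a=1/(2+\ln\ln(3|T|))$. Then $\ln^a(2|T|)\le e$ and $1/a\lesssim\ln n$. We move the centers into $\mathcal F$ and use the Lipschitz property to pass from $T$ to $E\cap\mathbb B$. This gives
$$\ln\mathcal N\big(\mathcal F,\|\cdot\|_{L_\infty(E\cap\mathbb B)},3t\big)\lesssim\kappa^2m(R/t)^2\ln^3n.\tag{12}$$

If $m=d$, take $E=\mathbb R^d$. By (1), the bound (12) also holds for $\tilde{\mathcal F}$ in $\|\cdot\|_{\mathcal S}$.

Now let $m=h_1$ and $p\ge2$. The set $\{n^{-1/2}(Wx_i)_{i\le n}:\|W\|_F\le1\}$ has Gaussian width at most $\bar B\sqrt{h_1}$. Combine (T3) with Lemma 6, taking $s=\lceil(20R/t)^2\rceil$. This gives a finite subset of the Frobenius ball, of log-size $\lesssim h_1(R/t)^2\ln n$, which contains for every $W_1$ a matrix $W'$ with
$$\frac1n\sum_i|(W_1-W')x_i|^2\le t^2,\qquad d_{\rm Hausdorff}(W_1K,W'K)\le t.$$
Replacing $W_1$ by $W'$ changes $\tilde f$ by at most $2t$ in $\|\cdot\|_{\mathcal S}$.

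Networks with first layer $W'$ depend on $x$ only through its projection onto the row space $E$ of $W'$. So (12) gives a uniform $6t$-cover of these networks on all of $\mathbb B$.

In both cases,
$$\ln\mathcal N(\tilde{\mathcal F},\|\cdot\|_{\mathcal S},8t)\lesssim\kappa^2m(R/t)^2\ln^3n.$$
Apply (T1) with $\alpha=8R/\sqrt n$. ∎

**Proof of Theorem 3.** (a) Suppose that $l>l_n$. By Lemma 2 with $L=l_n$ and by (1),
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\le\mathcal R_{\mathcal S}(\tilde{\mathcal F}_{l_n})+R/\sqrt n.$$
Apply Theorems 1 and 2 at depth $l_n$. Both bounds absorb the term $R/\sqrt n$.

(b) Steps 1 and 2 of Section A.2 hold for every $p\ge1$. With $t=\bar\epsilon/\sqrt k$, they approximate the increment, at cost $O(t)$, by
$$\frac Zk\sum_{u=1}^k\pm\big[\rho(\langle\hat w_u,x_i+\delta\rangle)-\rho(\langle\hat w_u,x_i\rangle)\big].$$
Round each $\hat w_u$ to a $(t/R)$-net of the unit sphere, and round $Z$ down to a multiple of $k^{-1/2}$. This costs at most $3t$ and needs log-size $\lesssim kd\ln(3R/t)$. Hence
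$$\ln\mathcal N(\mathcal D,\|\cdot\|_{\mathcal S},\zeta)\lesssim d(\bar\epsilon/\zeta)^2\ln n\qquad\text{for }R/\sqrt n\le\zeta\le\bar\epsilon.$$
Apply (T1) with $\alpha=R/\sqrt n$, and add the clean term from Lemma 4. ∎

### A.6 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Suppose that $n_0\le n$ points are shattered with gap $\gamma$, in the sense of Lemma 3. Form a sample, with all labels $+1$, that contains each point at least $\lfloor n/n_0\rfloor\ge n/(2n_0)$ times.

Let $\Sigma_x$ be the sum of the signs $\sigma_i$ at the copies of $x$. Choose $f$ with $\tilde f\ge\gamma$ where $\Sigma_x>0$, and $\tilde f=0$ elsewhere. Khintchine's inequality gives
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\ge\frac\gamma{2n}\sum_x\mathbb E|\Sigma_x|\ge\frac\gamma4\sqrt{\frac{n_0}n}.\tag{13}$$

First take the single point $x=Bd^{-1/p}(1,\dots,1)$, which has $|x|=\bar B$. The networks $0$ and $\rho(\langle x/|x|,\cdot\rangle)$ shatter it with gap $\bar B-\bar\epsilon\ge\bar B/2$. So some sample has
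$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\gtrsim\bar B/\sqrt n.\tag{14}$$

Next put $\theta=c_0B^2/\epsilon^2\ge1$. Let $D_n$ be the value of $D$ at $r=\lceil\log_2n\rceil$, so that $D_n\lesssim\ln^{6/5}n$. Define
$$N_*=\min\Big\{\sqrt{\frac n\theta},\ \frac{h_1}{C_1D_n},\ \frac d{16\theta}\Big\}.$$

Suppose that $N_*\ge2$. Let $N$ be the largest power of two not exceeding $N_*$, and let $J=\lfloor\theta N\rfloor$. The hypotheses of Lemma 3 hold, and $NJ\le n$. By (13),
$$\mathcal R_{\mathcal S}(\tilde{\mathcal F})\gtrsim\frac{\bar\epsilon}{rD^2}\sqrt{\frac Jn}\gtrsim\frac{\bar B}{D_n^2\ln n}\sqrt{\frac{N_*}n}.$$
If $N_*<2$, the final bound follows from (14) instead. In both cases,
$$\bar B\sqrt{\frac{N_*}n}\gtrsim D_n^{-1/2}\min\Big\{\frac{\sqrt{\bar B\bar\epsilon}}{n^{1/4}},\ \bar B\sqrt{\frac{h_1}n},\ \bar\epsilon\sqrt{\frac dn}\Big\},$$
and $D_n^{5/2}\ln n\lesssim\ln^4n$. Taking the better of this sample and the one in (14) proves the theorem. ∎

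**Proof of Corollary 5.** The lower bound is Theorem 4. For the upper bound, note that $R\le2\bar B$. Theorem 3(a) therefore gives the claimed bound with $\bar B\sqrt{d/n}$ in place of the third entry of the minimum in $\Lambda$.

In case (i), Theorem 3(b) supplies the correct third entry. In case (iii), the two entries differ by a factor of at most $1/c'$. In case (ii),
$$\frac{\sqrt{\bar B\bar\epsilon}}{n^{1/4}}\le\frac{\bar B}{\sqrt n}+\bar\epsilon\le\frac{\bar B}{\sqrt n}+\bar\epsilon\sqrt{\frac dn},$$
so deleting the third entry changes $\Lambda$ by a factor of at most $2$. ∎
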